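# Quasi-polynomially Many Solves for Lookup MPC with Few Inputs, Few Non-contracting Modes and Log-concave Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of precomputed inputs can replace the online optimization in Model Predictive Control (MPC). Covering-based guarantees for such tables call the solver exponentially often in the state dimension $n$. We show that quasi-polynomially many calls suffice under two assumptions. First, the plant is a contraction, in an arbitrary norm, in feedback with $d$ scalar signals; this allows unstable and multistable dynamics. Second, the initial state and disturbances are bounded and jointly log-concave.

Fix the accuracy, the contraction and Lipschitz constants, $d$, and the number of inputs $m$. Then $\exp(O(\log^6(nT/\delta)))$ simulated runs and solver calls produce a stationary lookup policy such that, with probability $1-\delta$, every input in a $T$-step closed-loop run is close to the solver's input at a nearby state. The solver's law may be discontinuous, and the learner knows neither the dynamics nor the distribution. For MPC with tightened constraints and Lipschitz dynamics, stage cost and cost-to-go, this gives feasibility and bounded suboptimality along the run.

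We also prove that the number of calls must be exponential in $d$, in $m$, and, without log-concavity, in $n$. The upper bound concerns data only: the table stays exponentially large, and our procedure for filling it is not computationally efficient.

## 1. Introduction

Model Predictive Control chooses each input by solving a constrained optimal control problem from the current state (Mayne et al., 2000). When this is too slow, the solves can be moved offline and their results stored in a table. The central question is then how the number of offline solves grows with the state dimension $n$.

For linear-quadratic problems the control law can be computed exactly (Bemporad et al., 2002). For nonlinear problems one can train a network and validate it statistically (Hertneck et al., 2018), but this does not say how much data will make validation succeed. Nonparametric methods tie their error to the density of the data (Canale et al., 2009; Hauser, 2017). Our starting point is Castellano et al. (2025), who give feasibility and suboptimality guarantees for a lookup policy whose solved states cover the state space. Such a cover has size exponential in $n$. The extension by Pan et al. (2026) uses over 350,000 trajectories for a six-dimensional system. Both papers leave high dimensions to future work.

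There are signs that covers are wasteful when states are random. Austin (2016) showed that sup-norm Lipschitz functions on a cube are close, on average, to functions of few coordinates. Bizeul and Klartag (2025a) learn Euclidean Lipschitz functions from polynomially many samples under log-concave measures with good polynomial approximation, such as the Gaussian. Control departs from these settings in three ways. The norm is dictated by the plant and its constraints. The MPC law may be discontinuous. Finally, the closed-loop state distribution need not be log-concave, and it changes with the policy being learned.

This paper handles all three. Its contributions are:

1. For any norm, we construct one family of Lipschitz functions, of quasi-polynomial log-cardinality, that approximates every bounded Lipschitz function under every bounded Lipschitz image of a bounded log-concave distribution.
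2. We use it to imitate an arbitrary control law in closed loop, with high probability, from quasi-polynomially many solves. This needs log-concave uncertainty, a fixed number of inputs, and a plant that contracts up to a fixed number of feedback signals.
3. For Lipschitz MPC problems with tightened constraints, we deduce feasibility and bounded suboptimality along the run.
4. We prove that exponentially many solves are needed if the inputs or feedback signals are many, or if log-concavity is dropped.

**Section 2** gives the setting. **Section 3** constructs the approximating family, and **Section 4** builds a policy from it. **Section 5** contains the data-collection algorithm and the main theorem. **Section 6** gives the lower bounds. Full proofs are in the appendices.

## 2. Preliminaries

We study the plant
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad t=0,\dots,T-1. \tag{1}$$
The state and input constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact, with $n\ge2$ and $m\ge1$. Each space carries an arbitrary norm $\|\cdot\|$, scaled so that the constraint set lies in the unit ball. A run stops if the state leaves $\mathbb X$. Step $t<T$ is *active* if $x_0,\dots,x_t\in\mathbb X$.

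The *solver* is any Borel map $\pi^\star:\mathbb X\to\mathbb U$, and a *solve* is one evaluation of it. It may represent nominal, robust or stochastic MPC, or the output of a local optimizer. Throughout, $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

**Assumption 1 (Feedback decomposition).** There are a Borel map $\psi:\mathbb X\times\mathbb U\to[-1,1]^d$ and a map $g:\mathbb R^n\times\mathbb U\times[-1,1]^d\to\mathbb R^n$ with $f(x,u)=g(x,u,\psi(x,u))$ and
$$\|g(x,u,s)-g(x',u',s')\|\le\kappa\|x-x'\|+L\big(\|u-u'\|+\|s-s'\|_\infty\big), \tag{2}$$
where $\kappa\ge0$ and $L\ge1$.

The main case is $\kappa<1$, in which the plant contracts once $d$ scalar loops are cut. Contracting plants have $d=0$. A linear plant qualifies if output injection from $d$ outputs makes it contract. So does a contracting linear system in feedback with $d$ arbitrary bounded nonlinearities. The condition is in the spirit of determining modes for dissipative equations (Foias and Prodi, 1967).

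**Assumption 2 (Log-concave uncertainty).** The vector $(x_0,w_0,\dots,w_{T-1})$ has a log-concave law, possibly degenerate, with $x_0\in\mathbb X$ and $\|w_t\|\le1$.

Examples include independent uniform draws from convex sets, Gaussians truncated to convex sets, and $w_t=0$. Correlation across coordinates and time is allowed.

The learner knows the constraint sets, the norms and $d,\kappa,L$. It can simulate independent runs and call the solver. It does not know $g$, $\psi$ or the law in Assumption 2.

For the application to MPC we use the conservative problem of Castellano et al. (2025). Let $\mathbb X_{-\varepsilon}$ be the set of points whose closed $\varepsilon$-ball lies in $\mathbb X$. For $c\ge0$ and $\gamma\in(0,1]$, define
$$J(x_0,\varepsilon)=\min\Big\{\sum_{t\ge0}\gamma^tc(x_t,u_t)\;:\;x_{t+1}=f(x_t,u_t)\in\mathbb X_{-\varepsilon},\ u_t\in\mathbb U\Big\}. \tag{3}$$

**Assumption 3 (Lipschitz MPC problem).** The function $J(\cdot,\varepsilon)$ is finite and $L_J$-Lipschitz on $\mathbb X$, and $\pi^\star(x)$ is the first input of an optimal solution of (3). The map $f$ is $L_f$-Lipschitz in $x$ and $L_u$-Lipschitz in $u$. The cost $c$ is $L_c$-Lipschitz in each argument, and $\|w_t\|\le\varepsilon/2$.

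Our main theorem does not need Assumption 3. We use it only to translate the conclusion into feasibility and cost.

### Covering schemes and their cost

Suppose we solve at every point of an $r$-cover of $\mathbb X$ and apply the input of the nearest solved state. Every input then has the following property.

**Definition 1 (Faithful input).** An input $u$ is *$r$-faithful* at $x$ if some $x'\in\mathbb X$ satisfies $\|x-x'\|\le r$ and $\|u-\pi^\star(x')\|\le r$.

Covering only the states likely to be visited does not remove the exponential cost. If the disturbances are independent and uniform on a ball of radius $\bar w>r$, then $N$ balls of radius $r$ contain the next state with probability at most $N(r/\bar w)^n$. We must therefore produce faithful inputs at states that are far from every solved state.

## 3. Offline approximation strategy

We first describe the distributions under which we will approximate Lipschitz functions.

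**Definition 2 (Generated vector).** A random vector $Y\in\mathbb R^n$ is *$(\Lambda,p)$-generated* if $Y=\Phi(Z)$, where:

- $Z$ is log-concave in $\mathbb R^p$ and lies in the unit ball of some norm $\|\cdot\|_*$;
- $\Phi:(\mathbb R^p,\|\cdot\|_*)\to(\mathbb R^n,\|\cdot\|)$ is $\Lambda$-Lipschitz, with $\|\Phi\|\le2$ everywhere.

**Theorem 1 (Universal family).** Fix a norm on $\mathbb R^n$, integers $p\ge n$ and $K\ge1$, and numbers $\Lambda\ge1$ and $\rho,\zeta\in(0,1)$. There is a finite family $\mathcal G$ of 1-Lipschitz functions $\mathbb R^n\to[0,1]$ with
$$\log|\mathcal G|\le K\exp\!\Big(C\,\frac{\Lambda^2}{\rho^2}\,\log^3(2p)\,\log^3\frac{64p}{\rho\zeta}\Big) \tag{4}$$
and the following property. For every 1-Lipschitz $\varphi:\mathbb R^n\to[0,1]$ and all $(\Lambda,p)$-generated $Y_1,\dots,Y_K$, some $\hat\varphi\in\mathcal G$ satisfies
$$\mathbb P\big(|\varphi(Y_j)-\hat\varphi(Y_j)|>\rho\big)\le\zeta\qquad\text{for all }j.$$

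The family is chosen before the distributions, which is why the learner needs no model. The proof rests on a Gaussian representation of log-concave vectors. Below, $G$ and $G'$ are independent standard Gaussian vectors.

**Lemma 1 (Stable Gaussian representation).** Let $Z$ be log-concave in $\mathbb R^p$, $p\ge2$, with $\|Z\|_*\le1$. Put $\ell=\log(2p)$ and let $q\ge\ell$. There are smooth maps $F:\mathbb R^p\to\mathbb R^p$, with $F(G)$ arbitrarily close to $Z$ in total variation, such that
$$\big(\mathbb E\|DF(G)G'\|_*^q\big)^{1/q}\le C_0\,\ell q .$$

The lemma combines known ideas: the heat-flow map of Kim and Milman (2012), moment bounds in the style of Mikulincer and Shenfeld (2024), and the Gaussian comparison of Bizeul and Klartag (2025b). Appendix B.1 derives the form we need from Klartag's (2023) Poincaré inequality.

*Proof sketch of Theorem 1.* Write the pair $(Y_j,\varphi(Y_j))$ as a function of $G$. Lemma 1 shows that this pair moves little when $G$ is slightly perturbed. It is therefore close to a low-degree polynomial of $G$, whose rounded coefficients form a short code. Two Lipschitz functions with the same code nearly agree under each other's distributions, so one function per code suffices. See Appendix B.2.

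The polynomials act on the hidden Gaussian vector. We never approximate $\varphi$ by a polynomial in the state.

## 4. Nonparametric policy

Fix $r,\delta\in(0,1)$ and set
$$k=\min\{j\ge1:\ j\ge T\text{ or }\kappa^j\le r/16\},\qquad \Lambda=\sum_{j=0}^k\kappa^j,\qquad \eta=\frac r{16L\Lambda}. \tag{5}$$
Choose $\eta$-covers $\mathbb A\subseteq\mathbb U$ and $\mathbb S\subseteq[-1,1]^d$ of sizes at most $(3/\eta)^m$ and $(3/\eta)^d$. Let $y(x)$ be the point of $\mathbb A$ nearest to $\pi^\star(x)$. Let $[x]$ be the point nearest to $x$ in a fixed finite $r/16$-cover of $\mathbb X$. All ties are broken by fixed orders.

Put
$$K=T(|\mathbb A||\mathbb S|)^k,\qquad \zeta=\frac{\delta}{6TK|\mathbb A|}.$$
Let $\mathcal G$ be the family from Theorem 1 for $K$ vectors that are $(2\Lambda,n(k+1))$-generated, with $\rho=r/8$ and this $\zeta$.

A *hypothesis* is a tuple $h=(h_a)_{a\in\mathbb A}$ in $\mathcal H=\mathcal G^{\mathbb A}$. It *approves* input $a$ at $x$ if $h_a([x])<r/2$. We write $\chi_h(x,a)\in\{0,1\}$ for the indicator of approval.

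**Definition 3 (Voting policy).** A dataset $\mathcal D$ is an ordered list of pairs $(x,y(x))$. It determines weights $W_{\mathcal D}$ on $\mathcal H$ and the policy
$$\pi_{\mathcal D}(x)=\arg\max_{a\in\mathbb A}\sum_{h\in\mathcal H}W_{\mathcal D}(h)\chi_h(x,a). \tag{6}$$
For the empty list all weights are one. Appending $(x,y(x))$ to $\mathcal D$ multiplies the weight of $h$ by
$$1+\tfrac12\chi_h(x,y(x))-\tfrac12\chi_h(x,\pi_{\mathcal D}(x)). \tag{7}$$

This update follows the method of Joshi et al. (2025) for learning from demonstrations when several answers are correct.

**Remark 1 (The policy is a lookup table).** The input $\pi_{\mathcal D}(x)$ depends only on $[x]$. Once tabulated, the policy runs by one nearest-neighbor query, as in a covering scheme. Its entries are filled by voting, without a solve at each entry.

### 4.1. Feasibility and suboptimality

Faithful inputs inherit the solver's guarantees. The feasibility argument is that of Castellano et al. (2025).

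**Proposition 1 (One-step guarantees).** Let Assumption 3 hold, let $\beta>0$, and suppose
$$(L_f+L_u)r\le\varepsilon/2,\qquad \big(2L_c+L_J(1+L_f+L_u)\big)r\le\beta. \tag{8}$$
If $u\in\mathbb U$ is $r$-faithful at $x\in\mathbb X$, then $f(x,u)+w\in\mathbb X$ whenever $\|w\|\le\varepsilon/2$, and
$$c(x,u)+\gamma J(f(x,u),\varepsilon)\le J(x,\varepsilon)+\beta. \tag{9}$$

*Proof.* Take $x'$ from Definition 1 and put $u'=\pi^\star(x')$. The point $f(x,u)$ is within $(L_f+L_u)r$ of $f(x',u')\in\mathbb X_{-\varepsilon}$, which proves feasibility. Optimality gives $c(x',u')+\gamma J(f(x',u'),\varepsilon)=J(x',\varepsilon)$. Replacing $(x',u')$ by $(x,u)$ changes these three terms by at most $2L_cr$, $L_J(L_f+L_u)r$ and $L_Jr$. ∎

### 4.2. One hypothesis for every closed loop

The state distribution changes as the policy learns. A single hypothesis is nevertheless accurate under all policies at once.

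**Proposition 2 (Uniform accuracy).** Under Assumptions 1 and 2, there are $h^\star\in\mathcal H$ and an event $\mathcal E$, determined by $(x_0,w_0,\dots,w_{T-1})$, with $\mathbb P(\mathcal E)\le\delta/(6T)$ and the following property. Outside $\mathcal E$, for every input sequence in $\mathbb A$ and every active step $t$:

1. $h^\star$ approves $y(x_t)$ at $x_t$;
2. every input that $h^\star$ approves at $x_t$ is $r$-faithful there.

The proof is in Appendix B.3. Once the last $k$ inputs and feedback signals are fixed, the state is nearly a Lipschitz function of a log-concave vector. We apply Theorem 1 to all such histories together. The union bound is affordable because the exponent in (4) depends only polylogarithmically on $1/\zeta$.

## 5. Algorithm

We collect data at states visited by the current policy, as in Ross et al. (2011). Training runs may violate the constraints, so they should be simulated.

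> **Algorithm 1: On-policy data collection**
>
> **Input:** accuracy $r$, failure probability $\delta$, run length $T$, budget $N$.
>
> Start with the empty list $\mathcal D_1$. For $i=1,\dots,N$:
> 1. Simulate a fresh run of (1) under $\pi_{\mathcal D_i}$.
> 2. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
> 3. If step $t$ is active, solve at $x_t$ and append $(x_t,y(x_t))$ to obtain $\mathcal D_{i+1}$. Otherwise set $\mathcal D_{i+1}=\mathcal D_i$.
>
> **Output:** $\pi_{\mathcal D_I}$, with $I$ uniform on $\{1,\dots,N\}$.

**Theorem 2 (Sample complexity).** Let Assumptions 1 and 2 hold, and let $\pi^\star$ be any Borel law. With $k$ and $\Lambda$ from (5), put
$$Q=(m+d)\,k\log\frac{2L\Lambda}r+\log\frac{nT}\delta .$$
Run Algorithm 1 with
$$N\ge\exp\!\Big(C\,\frac{\Lambda^2}{r^2}\,Q^3\log^3(nk)\Big). \tag{10}$$
With probability at least $1-\delta$, over the training and a fresh run, the output policy applies an $r$-faithful input at every active step.

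In particular, for fixed $\kappa<1$, $L$, $m$, $d$ and $r$, it suffices to use
$$N=\exp\!\big(O(\log^3n\,\log^3(nT/\delta))\big)$$
runs and at most as many solves.

The proof is in Appendix B.4. The total weight never increases, while the weight of $h^\star$ grows whenever an unfaithful input is sampled outside $\mathcal E$. This limits how often such inputs can occur.

**Corollary 1 (MPC guarantees).** In Theorem 2, suppose also that Assumption 3 holds and that $r$ satisfies (8). With probability at least $1-\delta$, all of $x_0,\dots,x_T$ lie in $\mathbb X$, inequality (9) holds at every step, and
$$\sum_{t<T}\gamma^tc(x_t,u_t)+\gamma^TJ(x_T,\varepsilon)\le J(x_0,\varepsilon)+\sum_{t<T}\gamma^t\big(\beta+\gamma L_J\|w_t\|\big). \tag{11}$$

*Proof.* On the event of Theorem 2, Proposition 1 shows inductively that the state stays in $\mathbb X$. Combine (9) with $J(x_{t+1},\varepsilon)\le J(f(x_t,u_t),\varepsilon)+L_J\|w_t\|$, multiply by $\gamma^t$, and sum. ∎

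Online MPC satisfies (11) with $\beta=0$. Without disturbances and with $\gamma<1$, the excess in (11) is at most $\beta/(1-\gamma)$. The condition $\gamma L_f<1$ of Castellano et al. (2025) is not needed.

**Plants without contraction.** If $f$ is Lipschitz on $\mathbb R^n\times\mathbb U$, Assumption 1 holds with $d=0$ and $\kappa=L_f$. Consider a discounted problem with fixed constants, over its effective horizon $T=O(\log(1/\beta))$. Then $\Lambda$ is polynomial in $1/\beta$, so $\log N$ is polynomial in $m$, $1/\beta$ and $\log(n/\delta)$. The guarantee in this case covers those $T$ steps only.

**What the bound does not give.** A cover protects every initial state for all time. Theorem 2 protects a random run of prescribed length, drawn from the training law. It does not reduce the size of the explicit table, and we have no efficient way to construct $\mathcal G$ or compute (6). The bound (10) is below the covering number only for very large $n$.

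## 6. Lower bounds

The restrictions on $d$, on $m$ and on the distribution cannot simply be removed.

**Theorem 3 (Exponential lower bounds).** Use sup norms on $\mathbb X=[-1,1]^n$ and $\mathbb U=[-1,1]^m$, with $\varepsilon=1/2$ and $\beta=1/10$. Consider three cases.

1. *Many feedback signals:* $m=1$, $1\le d\le n$, $x_0$ uniform, $w_t=0$ and $T\ge2+\log_2d$. Put $R=2^d$.
2. *Many inputs:* $d=0$, $2\le m\le n/2+1$, $x_0$ uniform, $w_t=0$ and $T\ge2$. Put $R=(9/5)^{m-1}$.
3. *No log-concavity:* $m=1$, $d=0$, $x_0=0$, the $w_t$ independent and uniform on $\{\pm1/4\}^n$, and $T\ge2$. Put $R=2^n$.

In each case there is a family of problems, differing only in the stage cost, that satisfy Assumption 1 with $\kappa=0$, $L=1$ and Assumption 3 with absolute constants. It has the following property.

Suppose a randomized learner obtains information about the cost only from $N\le R/6$ solves. It may choose their states adaptively and see the entire optimal trajectories and costs. Then, on some problem in the family, its controller violates (9) with probability at least $1/4$.

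The proof is in Appendix B.5. By Proposition 1, the same bounds apply to producing $r$-faithful inputs for a small absolute constant $r$.

## 7. Conclusions & Future work

Under bounded log-concave uncertainty, high-probability closed-loop guarantees for lookup MPC do not require solving on a cover. For plants with a fixed number of inputs that contract up to a fixed number of feedback signals, quasi-polynomially many solves suffice at any fixed accuracy. This holds in every norm and for discontinuous control laws.

Three questions remain. Can the dependence on $n$ be made polynomial? Can the cubic dependence of $\log N$ on $m+d$ be reduced to the linear dependence in Theorem 3? Which plants admit a policy with these guarantees that is also efficient to compute and store?

## Appendix A. Standard facts

We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. Dimensions here are at most $p$, and $\ell=\log(2p)$. A vector is *isotropic* if it has mean zero and identity covariance.

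**(F1)** Affine images of log-concave vectors are log-concave. A log-concave vector has a log-concave density on the affine hull of its support (Borell, 1975).

**(F2)** If $Y$ is log-concave with covariance $A$, then every smooth $\phi$ satisfies (Klartag, 2023)
$$\operatorname{Var}\phi(Y)\le C\ell\,\|A\|_{\rm op}\,\mathbb E|\nabla\phi(Y)|^2 .$$

**(F3)** Let $\xi$ be bounded, isotropic and log-concave. Observe $t\xi+B'_t$, where $B'$ is an independent Brownian motion. The conditional law of $\xi$ at time $t$ is log-concave and depends only on the current observation. Let $a_t$ be its mean and $A_t$ its covariance, and put $H_{i,t}=\mathbb E_t[(\xi-a_t)_i(\xi-a_t)(\xi-a_t)^\top]$. Then $A_t\preceq I/t$ for every value of the observation, and
$$\mathrm da_t=A_t\,\mathrm dB_t,\qquad \mathrm dA_t=\sum_iH_{i,t}\,\mathrm dB^i_t-A_t^2\,\mathrm dt, \tag{12}$$
where $B$ is a Brownian motion in the observation filtration. This is stochastic localization (Eldan, 2013; Klartag and Lehec, 2025).

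**(F4)** Let $M_t=\int_0^t\sum_iH_{i,s}\,\mathrm dB^i_s$, with symmetric adapted integrands satisfying $\sum_iH_{i,s}^2\preceq\sigma^2I$. Then
$$\mathbb P(\|M_t\|_{\rm op}\ge b)\le2p\,e^{-b^2/(2\sigma^2t)} .$$
This follows from Itô's formula for $\operatorname{tr}e^{\lambda M_t}$, whose second derivative in direction $H$ is at most $\lambda^2\operatorname{tr}(e^{\lambda M_t}H^2)$.

**(F5)** Let $\phi$ be a norm with $\phi\le b|\cdot|$, and let $q\ge1$. Gaussian concentration gives $(\mathbb E\phi(G)^q)^{1/q}\le\mathbb E\phi(G)+Cb\sqrt q$. Also, $\mathbb E\phi(MG)^q\le\|M\|_{\rm op}^q\,\mathbb E\phi(G)^q$ for every square matrix $M$. The latter is Jensen's inequality, since $\|M\|_{\rm op}G$ is distributed as $MG$ plus an independent centered Gaussian.

## Appendix B. Proofs

### B.1. Lemma 1

If $Z$ is constant, take $F$ constant. Otherwise, by (F1), write $Z=\mathbb EZ+V\xi$ with $V$ injective and $\xi$ isotropic and log-concave. The norm $\phi(v)=\|Vv\|_*$ satisfies $\phi(\xi)\le2$. It suffices to construct $F$ for $\xi$ and $\phi$, ignoring surplus Gaussian coordinates. The estimates in Steps 1 and 2 are known, and we prove them for completeness.

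**Step 1: the covariance stays near the identity.** Use the notation of (F3), and let $Y=\xi-a_t$ under the conditional law. For a unit vector $v$, put $M=\mathbb E_t[\langle v,Y\rangle YY^\top]$. Cauchy–Schwarz and (F2) give
$$v^\top\sum_iH_{i,t}^2v=\|M\|_{\rm HS}^2=\mathbb E_t[\langle v,Y\rangle\,Y^\top MY]\le\big(C\ell\|A_t\|_{\rm op}^3\big)^{1/2}\|M\|_{\rm HS}.$$
Hence $\sum_iH_{i,t}^2\preceq C\ell I$ up to the stopping time $\tau=\inf\{t:\|A_t-I\|_{\rm op}\ge1/2\}$.

For $t\le1/9$, the drift of $A$ in (12) contributes at most $1/4$ in operator norm up to time $t\wedge\tau$. So $\tau\le t$ forces the stopped martingale part to have norm at least $1/4$. By (F4),
$$\mathbb P(\tau\le t)\le\exp\Big(\ell-\frac1{C_1\ell t}\Big). \tag{13}$$
Taking $C_1\ge9$ makes this trivially true for $t>1/9$ as well.

**Step 2: the norm of a Gaussian.** Set $t_1=1/(2C_1\ell^2)$, so that $\mathbb P(\tau\le t_1)\le1/4$. Let $\tilde A_t=A_t$ before $\tau$ and $\tilde A_t=I$ afterwards, and put $\tilde a_t=\int_0^t\tilde A_s\,\mathrm dB_s$.

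The function $U(t,x)=\mathbb E\phi(x+\frac12\sqrt{t_1-t}\,G)$ is convex in $x$ and has bounded gradient. The drift of $U(t,\tilde a_t)$ is $\frac12\operatorname{tr}((\tilde A_t^2-I/4)\nabla^2U)\ge0$. Therefore
$$\tfrac12\sqrt{t_1}\,\mathbb E\phi(G)\le\mathbb E\phi(\tilde a_{t_1})\le\mathbb E\phi(a_{t_1\wedge\tau})+\mathbb E\phi(B_{t_1}-B_{t_1\wedge\tau})\le2+\tfrac14\sqrt{t_1}\,\mathbb E\phi(G).$$
This gives $\mathbb E\phi(G)\le C\ell$.

Every $\theta$ in the dual unit ball of $\phi$ has $|\theta|^2=\mathbb E\langle\theta,\xi\rangle^2\le4$, so $\phi\le2|\cdot|$. By (F5) and $q\ge\ell\ge1$,
$$(\mathbb E\phi(G)^q)^{1/q}\le C\sqrt{\ell q}. \tag{14}$$

**Step 3: a transport map.** Let $\nu_s$ be the density of $\xi+\sqrt s\,G$, and let $\Sigma_s(z)=\operatorname{Cov}(\xi\mid\xi+\sqrt s\,G=z)$. Differentiating the convolution shows that $v_s=-\frac12\nabla\log\nu_s$ satisfies
$$Dv_s=\frac1{2s}\Big(I-\frac{\Sigma_s}s\Big).$$
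By (F3), $0\preceq\Sigma_s\preceq sI$. So $v_s$ is smooth and globally Lipschitz for $s$ bounded away from zero. The heat equation reads $\partial_s\nu_s+\operatorname{div}(\nu_sv_s)=0$. Hence the flow $\dot z_s=v_s(z_s)$ transports these densities to one another.

Put $s_1=2C_1\ell q$ and choose $0<s_0<s_1<S$. Let $\Gamma$ be the backward flow map $z_S\mapsto z_{s_0}$, and define
$$b=\int_{s_1}^S\mathbf 1\{\|\Sigma_s(z_s)\|_{\rm op}>2\}\,\frac{\mathrm ds}s .$$
Along the forward flow, tangent vectors grow at rate at least $\lambda_{\min}(Dv_s)\ge0$. On $[s_1,S]$ we use $\|\Sigma_s\|_{\rm op}/s\le2/s+\mathbf 1\{\|\Sigma_s\|_{\rm op}>2\}$ to obtain
$$\sqrt S\,\|D\Gamma(z_S)\|_{\rm op}\le\sqrt{s_1}\,e^{1/s_1+b/2}.$$

Draw $z_S$ from $\nu_S$. Then $\Sigma_s(z_s)$ has the law of $A_{1/s}$. For $s=s_1e^\lambda$ with $\lambda\ge0$, (13) gives
$$\mathbb P(\|\Sigma_s(z_s)\|_{\rm op}>2)\le e^{\ell-2qe^\lambda}\le e^{-q(1+\lambda)}.$$
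If $b>1+\lambda$, the part of its integral beyond $s_1e^\lambda$ exceeds one. Markov's inequality thus gives $\mathbb P(b>1+\lambda)\le e^{-q\lambda}$. Integrating this tail yields $\mathbb Ee^{qb/2}\le2e^{q/2}$, and so
$$\mathbb E\big(\sqrt S\,\|D\Gamma(\xi+\sqrt S\,G)\|_{\rm op}\big)^q\le(C\sqrt{\ell q})^q, \tag{15}$$
uniformly in $s_0$ and $S$.

**Step 4: conclusion.** Some point $\xi_0$ in the support of $\xi$ satisfies (15) with $\xi$ replaced by $\xi_0$. Define $F(z)=\Gamma(\xi_0+\sqrt S\,z)$. Conditioning on $G$ and applying (F5), (14) and (15) gives
$$\big(\mathbb E\,\phi(DF(G)G')^q\big)^{1/q}\le C_0\ell q .$$

Since $\xi$ is bounded, the total variation distance between the law of $\xi_0+\sqrt S\,G$ and $\nu_S$ tends to zero as $S\to\infty$, uniformly in $\xi_0$. The map $\Gamma$ carries $\nu_S$ to $\nu_{s_0}$. Since $\xi$ has a density, $\nu_{s_0}$ converges to its law in total variation as $s_0\to0$. ∎

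### B.2. Theorem 1

Put $\ell=\log(2p)$ and $q=\log(64p/(\rho\zeta))$. Give $E=\mathbb R^n\times\mathbb R$ the norm $\|(x,t)\|_E=\max\{\|x\|,|t|\}$. Fix an Auerbach basis of $E$, so that all basis vectors and coordinate functionals have norm one.

Consider one generated vector $Y=\Phi(Z)$ and one function $\varphi$. Take $F$ from Lemma 1 with total variation error at most $\zeta/3$, and define
$$\Theta=(\Phi\circ F,\ \varphi\circ\Phi\circ F):\mathbb R^p\to E .$$
Then $\|\Theta\|_E\le2$ and $\|\Theta(z)-\Theta(z')\|_E\le\Lambda\|F(z)-F(z')\|_*$.

**Step 1: smoothing.** We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $G_\theta=G\cos\theta+G'\sin\theta$. For every $\theta$, the pair $(G_\theta,\partial_\theta G_\theta)$ has the law of $(G,G')$. Integrating the derivative of $F(G_\theta)$ over $[0,\alpha]$ and applying Minkowski's inequality gives
$$\big(\mathbb E\|\Theta(G_\alpha)-\Theta(G)\|_E^q\big)^{1/q}\le C_0\Lambda\alpha\ell q .$$
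We may assume $C_0\ge1$. Choose $\alpha=\rho/(8eC_0\Lambda\ell q)$, and let $\bar\Theta(G)=\mathbb E[\Theta(G_\alpha)\mid G]$. The inequalities of Jensen and Markov give
$$\mathbb P\big(\|\Theta(G)-\bar\Theta(G)\|_E>\rho/8\big)\le e^{-q}.$$

**Step 2: encoding.** We truncate a Hermite expansion, as in Klivans et al. (2008). Each coordinate of $\Theta$ has $L^2$ norm at most 2. By Mehler's formula, passing to $\bar\Theta$ multiplies its degree-$j$ coefficients in the orthonormal Hermite basis by $\cos^j\alpha\le e^{-j\alpha^2/2}$.

Truncate $\bar\Theta$ at degree $D=\lceil4q/\alpha^2\rceil$. This costs at most $2e^{-2q}$ in $L^2$ per coordinate. At most $(p+1)^D$ coefficients remain in each coordinate, all in $[-2,2]$. Round them to multiples of $e^{-2q}(p+1)^{-D/2}$, at a further cost of at most $e^{-2q}$.

The resulting polynomial map $\Pi$ satisfies
$$\mathbb E\|\bar\Theta(G)-\Pi(G)\|_E\le3(n+1)e^{-2q}\le\rho e^{-q}/8 .$$
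Markov's inequality and Step 1 give
$$\mathbb P\big(\|\Theta(G)-\Pi(G)\|_E>\rho/4\big)\le2e^{-q}\le\zeta/3. \tag{16}$$
The possible maps $\Pi$ form a finite set that does not depend on $Y$ or $\varphi$. Its log-cardinality is at most
$$(n+1)(p+1)^D\log\!\big(7e^{2q}(p+1)^{D/2}\big)\le e^{CD\ell}\le\exp\!\big(C\Lambda^2\rho^{-2}\ell^3q^3\big).$$

**Step 3: one function per code.** For each tuple $(\varphi,Y_1,\dots,Y_K)$, fix the choices above and call $(\Pi_1,\dots,\Pi_K)$ its code. For each code that occurs, select one tuple with that code and put its function in $\mathcal G$. This gives (4).

Take any tuple, and mark with hats the objects of the selected tuple with the same code. Fix $j$, and write $\tilde Y=\Phi_j(F_j(G))$ and $\hat Y=\hat\Phi_j(\hat F_j(G))$, using the same $G$. Apply (16) to both tuples. With probability at least $1-2\zeta/3$,
$$\|\tilde Y-\hat Y\|\le\rho/2\qquad\text{and}\qquad|\varphi(\tilde Y)-\hat\varphi(\hat Y)|\le\rho/2 .$$
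Since $\hat\varphi$ is 1-Lipschitz, these imply $|\varphi(\tilde Y)-\hat\varphi(\tilde Y)|\le\rho$. Replacing $\tilde Y$ by $Y_j$ changes the probability of this last event by at most $\zeta/3$. ∎

### B.3. Proposition 2

**Step 1: a family of generated vectors.** Fix $t<T$ and put $t_0=\max\{0,t-k\}$. Let $\hat x_{t_0}=x_0$ if $t_0=0$, and $\hat x_{t_0}=0$ otherwise. Let $Z_t=(\hat x_{t_0},w_{t_0},\dots,w_{t-1})$, padded with zeros to dimension $n(k+1)$. By (F1) this vector is log-concave. It lies in the unit ball of the norm given by the largest block norm.

For each word $\omega=((a_i,s_i))_{t_0\le i<t}$ over $\mathbb A\times\mathbb S$, run the recursion
$$\hat x_{i+1}=g(\hat x_i,a_i,s_i)+w_i .$$
By (2), $\hat x_t$ is a $\Lambda$-Lipschitz function of $Z_t$, defined on the whole space. Let $Y_{t,\omega}$ be its radial retraction onto the ball of radius 2. Radial retraction is 2-Lipschitz in every norm, so $Y_{t,\omega}$ is $(2\Lambda,n(k+1))$-generated. There are at most $K$ pairs $(t,\omega)$.

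**Step 2: every run stays near this family.** Consider any run with inputs in $\mathbb A$ in which step $t$ is active. Let $a_i=u_i$, and choose $s_i\in\mathbb S$ within $\eta$ of $\psi(x_i,u_i)$. Then
$$\|x_{i+1}-\hat x_{i+1}\|\le\kappa\|x_i-\hat x_i\|+L\eta .$$
If $t_0=0$, the initial error is zero. Otherwise it is at most one, and (5) gives $\kappa^{t-t_0}=\kappa^k\le r/16$. In both cases $\|x_t-\hat x_t\|\le r/16+L\eta\Lambda=r/8$. In particular the retraction does not move $\hat x_t$, so for this word
$$\|x_t-Y_{t,\omega}\|\le r/8. \tag{17}$$

**Step 3: the hypothesis.** For $a\in\mathbb A$, define
$$\varphi_a(x)=\min\big\{1,\ \operatorname{dist}(x,\{x'\in\mathbb X:y(x')=a\})\big\},$$
with value one if the set is empty. This function is 1-Lipschitz for every law $\pi^\star$. Let $h^\star_a$ be its approximation from Theorem 1 for the vectors $Y_{t,\omega}$.

Let $\mathcal E$ be the event that $|\varphi_a(Y_{t,\omega})-h_a^\star(Y_{t,\omega})|>r/8$ for some $a,t,\omega$. Its probability is at most $K|\mathbb A|\zeta=\delta/(6T)$. Outside $\mathcal E$, (17) and the Lipschitz property give, at every active step,
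$$|\varphi_a(x_t)-h_a^\star([x_t])|\le\frac r8+2\cdot\frac r8+\frac r{16}<\frac r2\qquad\text{for all }a .$$

Since $\varphi_{y(x_t)}(x_t)=0$, the input $y(x_t)$ is approved. Conversely, an approved input $a$ has $\varphi_a(x_t)<r$. Some $x'\in\mathbb X$ within distance $r$ of $x_t$ then has $y(x')=a$, and so $\|a-\pi^\star(x')\|\le\eta\le r$. ∎

### B.4. Theorem 2

By (6), the total weight approving $y(x)$ is at most the total weight approving $\pi_{\mathcal D}(x)$. The update (7) therefore never increases the sum of the weights. In particular, the weight of $h^\star$ never exceeds $|\mathcal H|$.

Let $\mathcal E_i$ be the event of Proposition 2 for training run $i$. Let $\mathcal B_i$ be the event that the sampled step is active and its input is not $r$-faithful. In round $i$, the weight of $h^\star$ is multiplied by:

- at least $1/2$ on $\mathcal E_i$;
- at least $1$ outside $\mathcal E_i$, since the solver's rounded input is approved;
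- exactly $3/2$ on $\mathcal B_i\setminus\mathcal E_i$, since the applied input is not approved.

Taking logarithms,
$$\log\tfrac32\sum_i\mathbf 1_{\mathcal B_i\setminus\mathcal E_i}-\log2\sum_i\mathbf 1_{\mathcal E_i}\le\log|\mathcal H| ,$$
and hence
$$\sum_i\mathbf 1_{\mathcal B_i}\le3\log|\mathcal H|+3\sum_i\mathbf 1_{\mathcal E_i}.$$

Let $\operatorname{err}(\pi)$ be the probability that a fresh run under $\pi$ has an unfaithful input at some active step. The sampled time is uniform and independent of the run, so $\mathbb P(\mathcal B_i\mid\mathcal D_i)\ge\operatorname{err}(\pi_{\mathcal D_i})/T$. Taking expectations,
$$\mathbb E\operatorname{err}(\pi_{\mathcal D_I})\le\frac{3T\log|\mathcal H|}N+\frac\delta2 .$$
This is at most $\delta$ once $N\ge6T|\mathbb A|\log|\mathcal G|/\delta$.

Finally, apply (4) with $p=n(k+1)$, $\rho=r/8$ and Lipschitz constant $2\Lambda$. We have $\log(2p)\le C\log(nk)$ and $\log(64p/(\rho\zeta))\le CQ$. The remaining factor $6TK|\mathbb A|/\delta=1/\zeta$ is at most $e^{CQ}$. Thus (10) suffices. For fixed $\kappa<1$ and $r$, both $k$ and $\Lambda$ are bounded independently of $n$ and $T$, which gives the last claim. ∎

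### B.5. Theorem 3

In each case we choose a set of coordinates. Let $\mathcal V$ consist of the points equal to $\pm1/4$ on those coordinates and zero elsewhere. The bumps $b_v(x)=\max\{0,\frac14-\|x-v\|_\infty\}$, $v\in\mathcal V$, are positive on disjoint sets. For independent uniform signs $\sigma_v$, define
$$c_\sigma(x,u)=\sum_{v\in\mathcal V}b_v(x)\,|u^{(1)}-\sigma_v| ,$$
where $u^{(1)}$ is the first input coordinate.

The dynamics below do not depend on $u^{(1)}$ and take values in $\mathbb X_{-1/2}$. The optimal cost is always zero, so (9) says that the stage cost is at most $1/10$. The solver sets $u^{(1)}=\sigma_v$ on bump $v$ and $u^{(1)}=0$ off the bumps. A solve therefore reveals only the signs of the bumps its trajectory meets.

Given the learner's observations, all other signs remain independent and uniform. At a state where an unrevealed bump exceeds $1/10$, any controller violates (9) with probability at least $1/2$.

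**Case 1.** Use the first $d$ coordinates for $\mathcal V$. For $i\le d$, let coordinate $i$ of $f(x,u)$ be $2x^{(i)}$ clipped to $[-1/4,1/4]$. Set the other coordinates to zero. Take $\psi$ to be the first $d$ coordinates of $f$, and $g(x,u,s)=(s,0)$.

The dynamics preserve the signs of these coordinates, so a solve reveals at most one $\sigma_v$. At time $t=\max\{1,\lceil\log_2d\rceil\}<T$, the state is in $\mathcal V$ with probability at least $1-d\,2^{-t-2}\ge3/4$. It equals any given $v$ with probability at most $2^{-d}$. It is therefore the center of an unrevealed bump with probability at least $3/4-1/6>1/2$.

**Case 2.** Write $u=(u^{(1)},u')$ and $x=(x',x'',x''')$, where $u',x',x''$ have dimension $m-1$. Let $f(x,u)=(0,u'/4,0)$, and use the coordinates of $x''$ for $\mathcal V$. Add to $c_\sigma$ the nonnegative term
$$\max_i\max\{1-|u'_i|,\ -u'_ix'_i\}.$$
The solver makes this term zero by taking $u'=\operatorname{sgn}x'$, with $\operatorname{sgn}0=1$. Its trajectory is constant from time 2, so a solve reveals at most three signs.

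If the added term exceeds $1/10$ at time zero, (9) fails. Otherwise $|u'_i|\ge9/10$ and $\operatorname{sgn}(u'_i)x'_i\ge-1/9$ for every $i$. The next state then has $b_v\ge9/40$, where $v$ is the point with the signs of $u'$. For a fixed $v$, the conditions on $x'$ hold with probability $(5/9)^{m-1}$. Thus, with probability at least $1-3N(5/9)^{m-1}\ge1/2$, either the added term forces a violation or the next bump is unrevealed.

**Case 3.** Let $f=0$ and use all coordinates for $\mathcal V$. All bumps vanish at the origin, so a solve reveals at most one sign. The state $x_1=w_0$ is uniform on $\mathcal V$, and its bump is unrevealed with probability at least $5/6$.

In each case the probability of violating (9), averaged over $\sigma$, is at least $1/4$. The same bound therefore holds for some fixed $\sigma$. ∎
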